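\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\title{Coulomb control of spatial arms and stable charged knots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study linkages in $\R^3$ with positive point charges at the vertices. The bars are uncharged and may cross. It is proved that every open arm is a part of a closed linkage with the following property: each configuration of the arm with distinct vertices extends to a non-degenerate local minimum of the Coulomb potential, for positive charges depending smoothly on the configuration. Every tame knot type occurs as such a local minimum, both for an equilateral linkage with suitable charges and for a suitable linkage with equal charges. In dimension at least five, by contrast, the only local minimum of an open arm is the straight one.
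\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Preliminary remarks}
Khimshiashvili, Panina and Siersma \cite{KPS} proposed to govern a polygonal linkage by electric charges at its joints, and asked which shapes can be held in this way. They settled the case of convex quadrilaterals and, with Zolotov \cite{KPSZ}, that of convex pentagons. Exner \cite{Ex} showed that the regular polygon is a local minimum for equal charges and equal bars. All these shapes are planar and convex.

In $\R^3$ a positively charged quadrilateral has just one local minimum \cite[Remark 3]{KPS}. One might expect the same for any number of bars. Like charges pull the polygon open, the bars pass freely through each other, and by Earnshaw's theorem no charge can be trapped by the field of the others.

We show that the opposite is true. With enough auxiliary bars, repulsion alone holds a chain in any prescribed spatial shape with distinct vertices, and moves it from one such shape to any other. As in the universality theorems for mechanisms \cite{KM}, the auxiliary bars do the work. Here, however, the whole device is a single closed polygon, with no pinned vertices and no external field.

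In particular, Coulomb repulsion can hold any knot. Relaxing polygonal knots by vertex charges goes back to Fukuhara \cite{Fu}. Knot energies such as O'Hara's \cite{OH} preserve the knot type by blowing up at self-intersections, and the metastable charged knots of \cite{DKK} were found in simulations of tethered hard spheres. Our potential stays smooth when two bars cross. We know of no earlier proof that it has even one non-planar local minimum.

\subsection*{Definitions and results}
An \textit{arm} is an open chain of rigid bars with prescribed positive lengths, and a \textit{polygonal linkage} is a closed one. The \textit{moduli space} consists of the configurations in $\R^3$ modulo rigid motions. It is a manifold near every configuration that is not contained in a line. Charges $q_i$ at the vertices $p_i$ define the Coulomb potential
$$E=\sum_{i<j}\frac{q_iq_j}{|p_i-p_j|}.$$
Adjacent vertices contribute only a constant.

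A non-collinear configuration is \textit{stable} if it is a critical point of $E$ on the moduli space with positive definite Hessian. At such a point there are unique numbers $T_e$, the \textit{tensions} of the bars $e$, for which $E+\sum T_e|e|$ is critical without constraints. The configuration is \textit{taut} if all $T_e>0$. All knots are tame.

Our \textbf{main results} are the following.
\begin{enumerate}
\item Every arm $R$ is a part of a polygonal linkage $L$ such that each configuration of $R$ in $\R^3$ with distinct vertices extends to a stable configuration of $L$. The charges are positive and depend smoothly on the configuration (Theorem \ref{control}). This gives a navigating algorithm.
\item For every knot type and all sufficiently large $n$, the equilateral $n$-bar linkage has a stable configuration of this type for suitable positive charges. Every knot type is also stable with all charges $+1$, for suitable sidelengths (Theorem \ref{knots}).
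\item For a positively charged arm in $\R^d$, $d\ge5$, the straight configuration is the only local minimum (Theorem \ref{high}).
\end{enumerate}

\begin{rem}
Two features of (1) cannot be avoided. The minima are local: by Sallee's stretching theorem \cite{Sa}, a global minimum for positive charges is a planar convex polygon. Auxiliary bars are needed: the moduli space of an $n$-gon has dimension $2n-6$, while a stable configuration is locally a function of $n-1$ ratios of charges. So for $n\ge6$ almost no configuration of the whole polygon can be made stable.
\end{rem}

The idea is this. When an arm is folded almost along a line, its bars confine each vertex to a plane orthogonal to the line. In a plane the function $1/r$ is strictly subharmonic, and charges can trap one another. We use this to build a stable bundle of many strands, the \textit{scaffold}. Its charges can produce any small harmonic jet at one point. The arm to be controlled is suspended near that point.

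\section{Nearly aligned arms}

We use two forms of the implicit function theorem. A zero of a map is \textit{regular} if the differential there is onto. The first form is that \textit{regular zeros persist}. Namely, let $G(x,\pi,t)$ be smooth and let $x(\pi)$ be a smooth family of regular zeros of $G(\cdot,\pi,0)$, with $\pi$ in a manifold. Then it extends to a smooth family of regular zeros for $0\le t\le t(\pi)$. The function $t(\pi)$ is smooth and positive, and can be taken constant if the manifold is compact. (Solve in the orthogonal complement of the kernel.) The second form is the following standard lemma.

\begin{lemma}\label{pert}
Let $F=F_0+tF_1+O(t^2)$ be a smooth family of functions. Suppose that $F_0$ has a local minimum along a submanifold $Z$, with Hessian positive definite in the normal directions, and that $F_1|_Z$ has a non-degenerate minimum at $z$. Then for small $t>0$ the function $F$ has a non-degenerate local minimum $z(t)$. It is smooth up to $t=0$, jointly with any further parameters, and $z(0)=z$.
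\end{lemma}

Proof. Take coordinates $(u,w)$ with $Z=\{u=0\}$ and put $u=tu'$. The equations $t^{-1}\partial_uF=0$, $t^{-1}\partial_wF=0$ extend smoothly to $t=0$, where they read
$$A(w)u'+\partial_uF_1(0,w)=0,\qquad \partial_wF_1(0,w)=0.$$
Here $A$ is the normal Hessian. This system has a regular zero with $w=z$. Along its continuation the Hessian of $F$ in $(u,w)$ has diagonal blocks $A+O(t)$ and $t\,\partial_w^2F_1+O(t^2)$, and off-diagonal blocks $O(t)$. So it is positive definite. \qed

\bigskip

Write $\R^3=\R\times\C$ and call the first coordinate the \textit{height}. Fix heights $x_0,\dots,x_M$ with $x_i\ne x_{i+1}$. Each vertex $i$ is of one of two kinds.
\begin{itemize}
\item A \textit{strong} vertex has a number $Q_i>0$, and no other vertex has the same height. We put $\xi_i=0$. The vertex $0$ is strong.
\item A \textit{weak} vertex has a number $c_i>0$ and an \textit{offset} $\xi_i\in\R$.
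\end{itemize}
For small $\varepsilon>0$ let $R_\varepsilon$ be the arm with sidelengths $|x_{i+1}-x_i+\varepsilon(\xi_{i+1}-\xi_i)|$, with charges $Q_i$ at the strong vertices and $\varepsilon^{3/2}c_i$ at the weak ones.

For a strong vertex let $F_i=Q_i\sum_{j\neq i}Q_j(x_i-x_j)/|x_i-x_j|^3$, the sum being over strong vertices. For a weak vertex let $F_i=0$. Put
\begin{equation}\label{tension}
T_i=\operatorname{sign}(x_{i+1}-x_i)\sum_{j>i}F_j .
\end{equation}
The \textit{reduced potential} is the following function of $y_0,\dots,y_M\in\C$:
\begin{equation}\label{W}
W=\sum_i\frac{T_i|y_{i+1}-y_i|^2}{2|x_{i+1}-x_i|}
-\sum_{\substack{i<j\\ \text{strong}}}\frac{Q_iQ_j|y_i-y_j|^2}{2|x_i-x_j|^3}
+\sum_{\substack{i<j\\ x_i=x_j}}\frac{c_ic_j}{\sqrt{|y_i-y_j|^2+(\xi_i-\xi_j)^2}} .
\end{equation}

\begin{lemma}\label{thin}
Let all $T_i>0$, and fix $p$ with $x_p\neq x_0$. Suppose that $W$, restricted to $y_0=y_p=0$, has a local minimum $y\ne0$ which is non-degenerate modulo rotations of $\C$. Then for small $\varepsilon$ the arm $R_\varepsilon$ has a taut stable configuration with vertices
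$$(x_i+\varepsilon\xi_i,\ \varepsilon y_i)+O(\varepsilon^2).$$
The estimate can be differentiated with respect to the $c_i$.
\end{lemma}

Proof. Consider the configurations $p_i=(X_i,\varepsilon y_i)$ with $X_0=x_0$, $y_0=y_p=0$, and $X_i$ close to $x_i$. The sidelengths determine the heights:
$$X_i=x_i+\varepsilon\xi_i-\frac{\varepsilon^2}{2}\sum_{j<i}\frac{|y_{j+1}-y_j|^2}{x_{j+1}-x_j}+O(\varepsilon^3).$$
So $y$ modulo rotations gives local coordinates on the moduli space.

We expand $E$ and drop the terms independent of $y$. Strong pairs give $-\sum F_i(X_i-x_i)$ through the change of heights. This is $\varepsilon^2$ times the first term of (\ref{W}), up to $O(\varepsilon^3)$. Through the horizontal displacement they give $\varepsilon^2$ times the second term. Weak pairs of equal height give $\varepsilon^2$ times the third term. All other pairs give $O(\varepsilon^{7/2})$. Hence
$$E=\mathrm{const}+\varepsilon^2\bigl(W+O(\varepsilon)\bigr),$$
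with remainder smooth in $(y,c,\sqrt\varepsilon)$, and the non-degenerate minimum persists.

The tension of a bar of an arm is the component along it of the total Coulomb force on the later vertices. Forces involving weak charges are $O(\varepsilon)$, so the tensions tend to the $T_i$. \qed

\bigskip

The next lemma is the source of stability. Two springs with charged ends, laid crosswise in a plane, hold each other and can hold further charges.

\begin{lemma}\label{square}
Fix a square in $\C$ and $\kappa_1,\kappa_2>0$.
\begin{enumerate}
\item There are $k_1,k_2>0$ with the following property. Let $U(a,a',b,b')$ be the sum of $\frac{\kappa_1}2|a-a'|^2+\frac{\kappa_2}2|b-b'|^2$ and the Coulomb potential of the charges $k_1,k_1,k_2,k_2$ at $a,a',b,b'\in\C$. Then the square, with diagonals $aa'$ and $bb'$, is a non-degenerate local minimum of $U$ modulo motions of $\C$.
\item For each $y$ sufficiently close to the centre there are positive charges at the corners whose potential, restricted to $\C$, has a non-degenerate local minimum at $y$.
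\end{enumerate}
\end{lemma}

Proof. The Hessian of $1/r$ at distance $r$ in the unit direction $n$ is $(3nn^T-I)/r^3$. For four planar directions at successive right angles,
\begin{equation}\label{trace}
\sum(3nn^T-I)=2I .
\end{equation}

(1) If $r$ is the circumradius, the square is critical when
$$2\kappa_1r^3=k_1^2/4+k_1k_2/\sqrt2,\qquad 2\kappa_2r^3=k_2^2/4+k_1k_2/\sqrt2 .$$
The ratio of the right-hand sides takes all positive values as $k_1/k_2$ varies, so there is a positive solution.

Modulo translations write $a,a'=z\pm u$ and $b,b'=\pm v$. The function $U$ is even in $z$, so its Hessian at $z=0$ splits. The $z$-block is positive definite by (\ref{trace}). For $z=0$ we have
$$U=2\kappa_1|u|^2+2\kappa_2|v|^2+\frac{k_1^2}{2|u|}+\frac{k_2^2}{2|v|}+\frac{2k_1k_2}{|u+v|}+\frac{2k_1k_2}{|u-v|}.$$
The numbers $|u|^2,|v|^2,\langle u,v\rangle$ are local coordinates modulo rotations. In them the Hessian is positive definite, because $(t^{-1/2})''>0$ and the linear forms $|u|^2,|v|^2,|u\pm v|^2$ span the dual space.

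(2) At the centre equal charges do, by (\ref{trace}). There the gradient is a linear function of the charges which maps onto $\C$. This regular zero persists as $y$ moves. \qed

\section{The scaffold}

Let $H_K$ be the space of harmonic polynomials on $\R^3$ of degree at most $K$, modulo constants. For $f$ harmonic near $o$, let $j^K_of\in H_K$ be the Taylor polynomial of $f(o+\cdot)$.

\begin{lemma}\label{sphere}
For every $K\ge1$ there are points $z_1,\dots,z_J$ of the unit sphere such that the linear map $c\mapsto j_0^K\sum c_j|\cdot-z_j|^{-1}$ is onto $H_K$ and vanishes at a vector with positive entries.
\end{lemma}

Proof. For $|z|=1$ the vector $j^K_0|\cdot-z|^{-1}$ is the sum of the zonal harmonics of degrees $1,\dots,K$ with pole $z$. These vectors span $H_K$, and their mean over the sphere is zero. So $0$ is interior to their convex hull, hence to the convex hull of finitely many of them. \qed

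\begin{prp}\label{scaffold}
For every $K\geq 1$ there is an arm with positive charges, of which some, denoted by $c$, vary near a value $c^*$ while the others are fixed, with the following properties. It has a taut stable configuration $S(c)\subset\R^3$ depending smoothly on $c$. Denote its ends by $A(c),B(c)$ and the electrostatic potential of its charges by $\Phi_c$. There is a point $o$ such that:
\begin{enumerate}
\item $c^*$ is a regular zero of the map $c\mapsto j_o^K\Phi_c\in H_K$;
\item for $c=c^*$ the points $A,o,B$ are not collinear, and $S\cup[A,o]\cup[o,B]$ is an embedded unknotted polygon.
\end{enumerate}
\end{prp}

Proof. We construct a minimum of $W$ and apply Lemma \ref{thin}. The positive parameters $\delta,\mu,h,\Lambda^{-1},\nu,\varepsilon$ are chosen in this order, each sufficiently small in terms of all earlier choices. The arm will consist of a stiff vertical \textit{rod} followed by strands running down and up beside it. The strands are tied to the rod in two thin horizontal \textit{blocks}.

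\medskip
\textit{Step 1: the horizontal plan.} Take two squares in $\C$:
$$b_0,b_1=\delta(1-2i)\pm1,\qquad b_2,b_3=\delta(1-2i)\pm i,$$
$$t_1,t_2=-\delta i\mp\rho,\qquad t_3,t_4=-\delta i\mp i\rho,\qquad \rho=(2+i)e^{i\theta}.$$
Put $b_4=\delta(-1+2i)$ and $\Sigma=\sum_{j=1}^4\bar b_jt_j$. For $\delta=0$ we have $\Sigma=5e^{i\theta}$. So we can choose $\theta=O(\delta)$ such that $\Sigma$ is real and positive.

Let $D$ be the open disk of radius $\delta/10$ about $b_4$. Choose $y_*\in D$ with $[y_*,0]$ disjoint from $[t_4,b_4]$. Shrink the configuration of Lemma \ref{sphere} and rotate it generically; this preserves the conclusion of that lemma. Write $z_j=(\xi_j,\zeta_j)$. We may assume that the points $y_*+\zeta_j$ are distinct, lie in $D$, and avoid the two segments.

Choose $b_5,\dots,b_N\in D$, with $N$ odd, such that the path $t_4,b_4,\dots,b_N,y_*,0$ is simple and all the points $y_*+\zeta_j$ occur among $b_5,\dots,b_{N-1}$. Put $t_j=b_j$ for $j\ge5$. Since $\delta$ is small, Lemma \ref{square}(2) applies to both squares at $0$ and at all points of $D$.

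\medskip
\textit{Step 2: the arm.} The rod starts at the end $B$ and rises through three strong vertices of heights $-3,0,3$, each with charge $\Lambda$. We impose $y=0$ at its two ends. It is followed by monotone strands $S_0,\dots,S_N$. Even strands descend and odd strands rise.

The lower and upper blocks consist of the heights $-1+h\tau$ and $1-h\tau$, respectively, with $|\tau|\le N+3$. We call $\tau$ the \textit{level}. Each strand ends at a strong vertex, its \textit{tip}, which is in the lower block for even $j$ and in the upper block for odd $j$. The tip of $S_j$ has level $-j-1$ for $j<N$. The tip of $S_N$ is the end $A$, and has level $N+1$.

In each block four strands form the \textit{frame}: $S_0,\dots,S_3$ in the lower block and $S_1,\dots,S_4$ in the upper one. The later strands and the rod are the \textit{guests} of the block. Each block has the following weak vertices, all with zero offset.
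\begin{itemize}
\item Each frame strand has a vertex at level $0$.
\item Each guest has its own level, at which the guest and the four frame strands have one vertex each. This level is $1$ for the rod, $j$ for $S_j$ with $j<N$, and $N+2$ for $S_N$.
\end{itemize}
Thus $S_0$ has no vertex in the upper block, and each $S_j$ with $j\ge1$ has one \textit{long bar} joining the two blocks.

Put $\sigma_j=1$ for $j\le4$, $\sigma_j=\mu^2$ for $5\le j\le N$, and $\sigma_{N+1}=0$. The axial field of the rod is $\Lambda f(x)$, where
$$f(x)=\sum_{a\in\{-3,0,3\}}\frac{x-a}{|x-a|^3},\qquad f(\pm1)=\pm\frac{13}{16}.$$
Give the tip of $S_j$, of height $x$, the charge $(\sigma_j+\sigma_{j+1})/(\Lambda|f(x)|)$. The rod pushes it outwards with the force $\sigma_j+\sigma_{j+1}$. The sum (\ref{tension}) telescopes, and gives $T=\sigma_j+O(\Lambda^{-2})$ on $S_j$. On the rod $T=\frac5{36}\Lambda^2+O(1)$. All these numbers are positive.

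\medskip
\textit{Step 3: one block.} Fix $y=0$ on the rod. For each block consider the function
$$W_\pm=\sum\frac{\sigma_j|\Delta y|^2}{2|\Delta\tau|}+\sum\frac{k k'}{|y-y'|}.$$
The first sum is over the bars of the strands $S_j$ that lie inside the block. The second is over pairs of weak vertices of the same level, with weights $k,k'>0$ which we now choose. The function is invariant under rotations about $0$.

Each tip enters $W_\pm$ through a positive definite quadratic function, and we eliminate it by minimizing. The tip $A$ then has the same $y$ as its neighbour, and its term disappears. Any other tip lies on the segment between its two neighbours and leaves a spring $\frac\kappa2|\Delta y|^2$ between them. For the two tips joining frame strands, $\kappa$ is independent of $\mu$ and the tip is the midpoint. For the other tips, $\kappa$ is smooth in $\mu$ and is $O(\mu^2)$.

At level $0$ take the weights of Lemma \ref{square}(1) for the square $b_0,\dots,b_3$, respectively $t_1,\dots,t_4$. At the level of a guest, give the guest the weight $1$, and give the frame $\mu$ times the charges of Lemma \ref{square}(2). The target point in that lemma is $0$ for the rod, and $b_j$, respectively $t_j$, for $S_j$.

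After the elimination, $W_\pm=U_0+\mu U_1+O(\mu^2)$. Here $U_0$ is the function $U$ of level $0$ plus the springs along the frame strands. It has a normally non-degenerate minimum along the following manifold $Z$: the square is moved rigidly, $y$ is constant on the weak vertices of each frame strand, and the guest strands are arbitrary.

The positions of all guests relative to the square, the rod included, are coordinates on $Z$ modulo rotations. In these coordinates $U_1$ is a sum of functions of separate variables, each given by Lemma \ref{square}(2). By Lemma \ref{pert}, $W_\pm$ has a non-degenerate minimum modulo rotations. As $\mu\to0$, the weak vertices of $S_j$ tend to $b_j$, respectively $t_j$.

\medskip
\textit{Step 4: joining the blocks.} For a vertex of weight $k$ put $c_i=h^{-1/2}k$. Then
$$W=\Lambda^2W_{\rm rod}+W'+\Lambda^{-2}W'',$$
where the three functions do not depend on $\Lambda$, and $W_{\rm rod}$ involves only the rod. If $y=0$ on the rod, then
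$$hW'=W_-+W_++hV+O(h^2),$$
$$V=\frac14\sum_{j\ge1}\sigma_j|y_j^+-y_j^-|^2+\frac18|y_0^-|^2-\sum_{\text{tips }a}\beta_a|y_a|^2 .$$
Here $y_j^\pm$ are the ends of the long bar of $S_j$, the point $y_0^-$ is the lower end of the first bar of $S_0$, and the $\beta_a$ are constants.

Modulo a common rotation, the minima of $W_-+W_+$ found above form a circle. It is parametrized by the angle $\varphi$ through which the upper block is turned. On this circle
$$V=\mathrm{const}-\tfrac12\operatorname{Re}(e^{i\varphi}\Sigma_\mu),\qquad \Sigma_\mu\to\Sigma>0\ \text{ as }\mu\to0 .$$
So $V$ has a non-degenerate minimum near $\varphi=0$. By Lemma \ref{pert}, so has $W'$ when the rod is kept straight.

Now release the rod. Let $\hat y$ be the coordinate of its vertex of height $0$. Then
$$W_{\rm rod}=\frac5{72}\sum\frac{|\Delta y|^2}{|\Delta x|}-\frac{|\hat y|^2}{27},\qquad \sum\frac{|\Delta y|^2}{|\Delta x|}\ge\frac23|\hat y|^2 .$$
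Since $5/108>1/27$, this form is positive definite. Lemma \ref{pert} with $t=\Lambda^{-2}$ gives a minimum of $W$ which is non-degenerate modulo rotations. We remove the rotations by fixing the argument of one non-zero coordinate.

\medskip
\textit{Step 5: the knot type.} Let $x_*=1-hN$. Close the arm with vertices $(x_i,y_i)$ through the point $(x_*,y_*)$. Apply a piecewise linear change of height which gives the blocks a fixed thickness, and add vertices where the curve crosses their boundaries. For our choice of parameters, the vertices are then as close as we wish to those of a limit polygon. The limit polygon projects to the closed path
$$t_3,\ t_4,\ b_4,\ b_5,\dots,b_N,\ y_*,\ 0,\ b_0,\ b_1,\ t_1,\ t_2,\ b_2,\ b_3,\ t_3 .$$
It runs along this path monotonically, and each of its vertical pieces is traversed once.

Put $\ell_0=0b_0$, $\ell_1=b_0b_1$, $\ell_2=t_1t_2$, $\ell_3=b_2b_3$, $\ell_4=t_3t_4$. Crossings can occur only near $0$. After dilation by $1/\delta$, as $\delta\to0$, these five edges tend to the positive real half-axis and the lines
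$$\operatorname{Im}y=-2,\quad \operatorname{Im}y=\tfrac12\operatorname{Re}y-1,\quad \operatorname{Re}y=1,\quad \operatorname{Im}y=-2\operatorname{Re}y-1 .$$
The simple path from $t_4$ to $0$ crosses none of them. So there are eight crossings. We list their limit positions, naming the upper edge first:
$$\begin{array}{c|c|c|c|c|c|c|c}
\ell_2\ell_1&\ell_1\ell_3&\ell_2\ell_3&\ell_4\ell_1&\ell_4\ell_2&\ell_4\ell_3&\ell_0\ell_3&\ell_0\ell_2\\ \hline
-2-2i&1-2i&1-\frac i2&\frac12-2i&-i&1-3i&1&2
\end{array}$$
Indeed, $\ell_1,\ell_3$ lie in the lower block, $\ell_2,\ell_4$ lie in the upper block, and $\ell_0$ has height close to $3$ at its crossings. The crossings $\ell_1\ell_3$ and $\ell_4\ell_2$ occur at tips, and the later tip is further out. In particular, the limit polygon is embedded.

The crossing $\ell_2\ell_1$ cuts off the loop through $b_1,t_1$, which carries no other crossing. So switching it does not change the knot type. Starting from $t_3$, we meet the edges in the order $\ell_4,\ell_0,\ell_1,\ell_2,\ell_3$. After the switch, every crossing is first met on its upper edge. Such a diagram represents the unknot.

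Thus our closed curve is embedded and unknotted. Both $A$ and $B$ are lower than $(x_*,y_*)$, so embeddedness also shows that these three points are not collinear.

\medskip
\textit{Step 6: the variable charges.} For $j=1,\dots,J$ take the strand lying over $y_*+\zeta_j$. Insert into its long bar a weak vertex of height $x_*$, with offset $\xi_j$ and with the number $\nu c_j$. Here $c$ ranges over a neighbourhood of the positive vector of Lemma \ref{sphere}.

For $\nu=0$ the insertion adds to $W$ positive multiples of the squared deviations of the new vertices from the old bars. So the minimum remains non-degenerate. For small $\nu$ it moves by $O(\nu^2)$, together with its derivatives in $c$.

Now apply Lemma \ref{thin}, and put $o=(x_*,\varepsilon y_*)$. After horizontal dilation by $1/\varepsilon$, the resulting closed curve is close to that of Step 5. This proves (2). All old vertices stay away from $o$ as $\varepsilon\to0$. Hence, for $z$ near $0$,
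$$\Phi_c(o+\varepsilon z)=\mathrm{const}(c)+\nu\sqrt\varepsilon\,\Bigl(\sum_j\frac{c_j}{|z-\tilde z_j(c)|}+O(\sqrt\varepsilon)\Bigr),$$
with all derivatives in $z$ and $c$. The functions $\tilde z_j(c)$ are as $C^1$-close as we wish to the constants $z_j$. So the regular zero of Lemma \ref{sphere} persists, which proves (1). \qed

\section{Coulomb control of spatial arms}

Fix $k\ge1$. Take the scaffold with $K=3k$ and translate it so that $o=0$. For $X=(w_1,\dots,w_k)\in(\R^3)^k$ near $0$, let $P(X,c)$ be the closed polygon formed by $S(c)$ and the path $A(c),w_1,\dots,w_k,B(c)$.

We need Kergin interpolation \cite{Ke}, in the form of \cite{MM}. Let $f$ be smooth on a ball containing nodes $v_0,\dots,v_{K-1}$, not necessarily distinct. Put
\begin{equation}\label{kergin}
\mathcal Kf(x)=\sum_{j=0}^{K-1}\int_{\Delta_j}D^jf\Bigl(\sum_{i=0}^jt_iv_i\Bigr)(x-v_0,\dots,x-v_{j-1})\,dt_1\cdots dt_j ,
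\end{equation}
where $\Delta_j=\{t_i\ge0,\ \sum_{i=0}^j t_i=1\}$. This polynomial has degree less than $K$. It has the same $(r-1)$-jet as $f$ at a node repeated $r$ times. If $f$ is harmonic, so is $\mathcal Kf$. We write $\mathcal K_X$ when the nodes are the $w_i$, each taken three times.

\begin{prp}\label{load}
There is a smooth map $c^0(X)=c^*+O(|X|^2)$, defined for all $X$ near $0$, with the following property. Let the $w_i$ be distinct. Then $c^0$ extends to a smooth family $c(X,s)$, for small $s\ge0$, with $c(X,0)=c^0(X)$, such that the following holds for $s>0$.

Take the linkage with the sidelengths of $P(X,c(X,s))$. Put the charges of $S(c(X,s))$ on the scaffold and a sufficiently small charge $\eta>0$ at each $w_i$. Then this linkage has a taut stable configuration which is smooth in $(X,s,\eta)$ up to $\eta=0$, where it equals $P(X,c(X,s))$.
\end{prp}

Proof. Consider the smooth map $G(c,X)=\mathcal K_X\Phi_c\in H_{K-1}$. Since $G(c,0)=j_0^{K-1}\Phi_c$, the point $c^*$ is a regular zero of $G(\cdot,0)$. The derivatives of $\Phi_{c^*}$ of orders $1,\dots,K$ vanish at $0$. So (\ref{kergin}) gives $G(c^*,X)=O(|X|^2)$. By the implicit function theorem, the equation $G(c,X)=g$ has a smooth solution $c=C(X,g)$ for small $X$ and $g$, and
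$$c^0(X):=C(X,0)=c^*+O(|X|^2).$$

Let the $w_i$ be distinct. We claim that an element of $H_{K-1}$ can have any gradients and any traceless Hessians at these points. Because of $\mathcal K_X$, it suffices to prove this for functions harmonic in a ball containing them. If the claim fails, there are harmonic polynomials $\pi_i$ of degree at most $2$, without constant terms and not all zero, such that $\sum\pi_i(\partial)f(w_i)=0$ for all these functions. Take $f=|\cdot-z|^{-1}$. The identity holds for large $z$, and by analyticity for all $z\neq w_1,\dots,w_k$. But a non-zero $\pi_i$ gives a term which is unbounded as $z\to w_i$, while the other terms stay bounded. This proves the claim.

Put $w_0=A(c)$ and $w_{k+1}=B(c)$, and let $e_i$ be the unit vector from $w_i$ to $w_{i+1}$. By the claim we can choose $g(X,c)\in H_{K-1}$, smoothly in $(X,c)$, with gradient $e_i-e_{i-1}$ and zero Hessian at $w_i$ for $1\le i\le k$. For small $s$ the equation $c=C(X,s\,g(X,c))$ has a smooth solution $c(X,s)$ starting at $c^0(X)$. For these charges
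\begin{equation}\label{field}
\nabla\Phi_c(w_i)=s(e_i-e_{i-1}),\qquad \operatorname{Hess}\Phi_c(w_i)=0 .
\end{equation}

On the moduli space of the closed linkage, $E=E_0+\eta E_1+O(\eta^2)$. Here $E_0$ is the Coulomb potential of the scaffold, and $E_1$ is the sum of the values of its electrostatic potential at the $w_i$. The path $w_0,\dots,w_{k+1}$ is not collinear. So forgetting it is a submersion onto the moduli space of the scaffold. Hence $E_0$ has a normally non-degenerate minimum along the fibre $Z$ over $S(c)$. This fibre consists of the paths with the given ends and sidelengths.

By (\ref{field}), the Lagrange function
$$\sum_{i=1}^k\Phi_c(w_i)+s\sum_{i=0}^k|w_{i+1}-w_i|$$
is critical at $X$. On a vector $v$ tangent to $Z$ its Hessian equals
$$s\sum_{i=0}^k\frac{|v_{i+1}-v_i|^2}{|w_{i+1}-w_i|},\qquad v_0=v_{k+1}=0 .$$
This is positive definite, and Lemma \ref{pert} gives the stable configuration. We place it in $\R^3$ by the normalization used for $S(c)$.

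Since the path is not collinear, the equilibrium equations at the $w_i$ determine its tensions. They are $\eta(s+O(\eta))$. The tensions of the scaffold change by $O(\eta)$. So the configuration is taut. \qed

\bigskip

For an arm $R$, let $\mathcal C(R)$ be the manifold of its configurations in $\R^3$ with pairwise distinct vertices and with the first vertex at the origin.

\begin{thm}\label{control}
Every arm $R$ is a sequence of consecutive bars of a polygonal linkage $L$ with the following property. For each $\Gamma\in\mathcal C(R)$ there are positive charges $q(\Gamma)$ on $L$ and a configuration $P(\Gamma)$ of $L$ which is stable for these charges and coincides with $\Gamma$ on $R$. Both $q(\Gamma)$ and $P(\Gamma)$ depend smoothly on $\Gamma$.
\end{thm}

Proof. Let $R$ have $m$ bars and total length $\ell$. Take $k=m+3$, and write $A^*=A(c^*)$, $B^*=B(c^*)$. We suspend a copy of $\Gamma=(\gamma_0,\dots,\gamma_m)$, scaled by a small factor $\lambda$, by means of two extra vertices. Their purpose is to make all sidelengths independent of $\Gamma$.

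Put $X=\lambda(a,\gamma_0',\dots,\gamma_m',b)$ and $c=c^0(X)$. Consider the system
\begin{gather}
\gamma_i'=\gamma_i\quad(0\le i\le m),\label{pos}\\
|a-\gamma_0'|=|b-\gamma_m'|=3\ell,\qquad
\frac{|A(c)-\lambda a|-|A^*|}{\lambda}=\frac{|B(c)-\lambda b|-|B^*|}{\lambda}=0 .\label{len}
\end{gather}
Since $c=c^*+O(\lambda^2)$, it extends smoothly to $\lambda=0$. There the last two equations become $\langle u,a\rangle=\langle v,b\rangle=0$, where $u=A^*/|A^*|$ and $v=B^*/|B^*|$.

Let $n$ be a unit vector orthogonal to $u$ and $v$. For $\lambda=0$ we have the solution
$$a=3\ell n,\qquad b=\gamma_m-\langle v,\gamma_m\rangle v-\sqrt{9\ell^2-\langle v,\gamma_m\rangle^2}\;n .$$
It is regular, because $a$ is not parallel to $u$ and $b-\gamma_m$ is not parallel to $v$. The points $a$ and $b$ are at distance at least $2\ell$ from each other and from all $\gamma_i$. All this holds on the compact manifold $(S^2)^m$ of all configurations with $\gamma_0=0$. So the solution persists for one $\lambda>0$ independent of $\Gamma$. We fix this $\lambda$.

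For $\Gamma\in\mathcal C(R)$ the points of $X$ are distinct, and we perturb the system twice more. First replace $c^0(X)$ by $c(X,s)$. The regular solution persists for a smooth choice $s=s(\Gamma)>0$. Next replace the left-hand sides of (\ref{pos}) by $\lambda^{-1}$ times the corresponding vertices of the stable configuration of Proposition \ref{load}. For $\eta=0$ this changes nothing. So the solution persists for a smooth choice $\eta=\eta(\Gamma)>0$.

The resulting stable configuration contains $\lambda\Gamma$ exactly. Its other bars are those of the scaffold and four bars of lengths $|A^*|,3\lambda\ell,3\lambda\ell,|B^*|$. None of these lengths depends on $\Gamma$. Dilation by $1/\lambda$ preserves stability and completes the proof. \qed

\begin{alg}
Suppose that $L$ rests at $P(\Gamma_0)$, and let $\Gamma_t$, $0\le t\le1$, be any path in $\mathcal C(R)$.
\begin{enumerate}
\item Choose a sufficiently fine partition $0=t_0<\dots<t_r=1$.
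\item For $j=1,\dots,r$ set the charges to $q(\Gamma_{t_j})$ and let the linkage relax by the gradient flow of $E$.
\end{enumerate}
The arm passes through all $\Gamma_{t_j}$ and stops at $\Gamma_1$. Indeed, the $P(\Gamma_t)$ form a compact family of non-degenerate minima, so their basins of attraction contain balls of a common radius. Unlike the algorithm of \cite{KPS}, this one needs a known starting configuration.
\end{alg}

\section{Stable charged knots}

\begin{lemma}\label{tie}
Every knot type is represented by an embedded polygon which is taut and stable for some positive charges.
\end{lemma}

Proof. Take two non-parallel rays from the origin. Tie the knot into their union by replacing a neighbourhood of the corner with a polygonal path $w_1,\dots,w_k$. Any two such pairs of rays are related by an orientation-preserving linear map, so $k$ can be fixed independently of the rays.

Take the scaffold for this $k$ and the rays through $A(c^*)$ and $B(c^*)$. Put $X=\lambda(w_1,\dots,w_k)$. By Proposition \ref{scaffold}(2), for small $\lambda$ the polygon $P(X,c^*)$ is the connected sum of the given knot with the unknot. The distances between its non-adjacent edges are at least a constant times $\lambda$. Replacing $c^*$ by $c^0(X)$ moves the vertices by $O(\lambda^2)$, so it preserves embeddedness and the knot type. Now apply Proposition \ref{load} with $s$ and $\eta$ small. \qed

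\begin{thm}\label{knots}
Let a knot type be given.
\begin{enumerate}
\item For every sufficiently large $n$ there are positive charges on the equilateral $n$-bar linkage for which it has an embedded stable configuration of this type.
\item There is a polygonal linkage which has an embedded stable configuration of this type when all charges are $+1$.
\end{enumerate}
\end{thm}

Proof. Start with the polygon $P$ of Lemma \ref{tie}. It is not collinear, so all its properties persist under small changes of the sidelengths and of the charges.

(1) Normalize the perimeter to $1$. For large $n$, change the sidelengths slightly to numbers $l_e=n_e/n$, with positive integers $n_e$ whose sum is $n$. Divide each bar $e$ into $n_e$ equal parts by uncharged vertices. The new configuration is critical, with tension $T_e$ in all parts of $e$.

An infinitesimal flex has increments $d_1,\dots,d_{n_e}$ orthogonal to $e$ along these parts. So it restricts to a flex of the old polygon. In the Hessian of the Lagrange function, the old term $T_e|\sum d_j|^2/l_e$ is replaced by $T_en_e\sum|d_j|^2/l_e$. Since $T_e>0$, the new term is at least the old one, with equality only if all $d_j$ are equal. Hence the subdivided polygon is stable.

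Its vertices are distinct, so it persists as an embedded stable polygon when the new vertices receive small positive charges. Finally, dilate by $n$.

(2) Make the charges rational and multiply them by a common factor, so that they become positive integers $N_i$. Replace the $i$th vertex by a short arm with $N_i$ unit charges and bars of length $\lambda$. If $N_i=1$, nothing changes. Let $z_i$ be the centroid of the short arm, and $z_i+\lambda a_i$, $z_i+\lambda b_i$ its first and last vertices. The old bars give the constraints
$$|z_{i+1}-z_i+\lambda(a_{i+1}-b_i)|=l_i .$$

For small $\lambda$ we therefore have local coordinates $(\chi,x,u)$. Here $u_i\in S^2$ is the direction of the first bar of the $i$th short arm, $\chi$ describes the bending of the short arms relative to their first bars, $x$ lies in the old moduli space, and $z=x+O(\lambda)$. Dipole moments about the centroids vanish, so different short arms interact with total energy $E(z)+O(\lambda^2)$. Thus the new potential $\tilde E$ satisfies
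$$\lambda\tilde E=F_0(\chi)+\lambda E(x)+\lambda^2F_2(\chi,x,u)+O(\lambda^3).$$

The internal energy $F_0$ has a non-degenerate minimum at the straight position $\chi=0$. Indeed, all distances are maximal there, and the distances between second neighbours decrease quadratically under bending.

Let $e_i$ and $T_i$ be the directions and tensions of the bars of $P$. At $P$ we have $dE=-\sum T_i\,dl_i$. Hence
$$F_2(0,P,u)=\sum_iT_i\langle e_i,a_{i+1}-b_i\rangle=-\sum_i\frac{N_i-1}2\langle u_i,\,T_{i-1}e_{i-1}+T_ie_i\rangle .$$
The vectors $T_{i-1}e_{i-1}+T_ie_i$ are non-zero, because $P$ is taut and embedded. So their directions give a non-degenerate minimum in $u$.

Multiply the derivatives of $\lambda\tilde E$ in $\chi,x,u$ by $1,\lambda^{-1},\lambda^{-2}$, respectively. The resulting system is smooth at $\lambda=0$, with a block triangular invertible Jacobian. This gives a critical point for small $\lambda$. Its Hessian has positive definite diagonal blocks of orders $1,\lambda,\lambda^2$ and off-diagonal blocks $O(\lambda^2)$. So the point is stable.

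The vectors $e_{i-1},u_i,e_i$ all have positive scalar product with $e_{i-1}+e_i$. Thus the curve is monotone in this direction near the $i$th corner. It is therefore embedded and has the same knot type as $P$. \qed

\section{Arms in higher dimensions}

Proposition \ref{scaffold} gives stable arms in $\R^3$ which are not straight. In dimension five and more there are none. As in \cite{KPS}, we allow the potentials $E^\alpha=\sum q_iq_j|p_i-p_j|^{-\alpha}$ with $\alpha>0$. We average the second variation over conformal vector fields of the sphere. This device comes from the theory of harmonic maps \cite{Le}, and was used for consensus on spheres in \cite{MTG}.

\begin{thm}\label{high}
Let $d\ge\alpha+4$. For an arm in $\R^d$ with positive charges, the Hessian of $E^\alpha$ has a negative direction at every critical point other than the straight configuration. In particular, for $d\ge5$ the straight configuration is the only local minimum of the Coulomb potential.
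\end{thm}

Proof. Let $e_k\in S^{d-1}$ be the directions of the bars and $l_k$ their lengths. For $a\in\R^d$, move each $e_k$ along the geodesic with initial velocity $a-\langle a,e_k\rangle e_k$. Let $\mathcal D$ be the sum of the second derivatives along these motions, as $a$ runs through an orthonormal basis. We show that $\mathcal DE^\alpha<0$ unless the arm is straight.

Fix two vertices, with difference $rn$, where $r>0$ and $|n|=1$. Let $s$ be the length of the arm between them. Write $\mathbb E$ for the mean over the bars of this part, with weights $l_k/s$. Decompose $e_k=x_kn+e_k^\perp$, and put $C=\mathbb E\,ee^T$. Then $\mathbb Ex=r/s$ and $\mathbb Ee^\perp=0$. The vector $rn$ has first derivative $s(I-C)a$, and $\mathcal D(rn)=-(d-1)rn$. Therefore $\mathcal Dr^{-\alpha}=\alpha s^2r^{-\alpha-2}\,\Theta$, where
$$\Theta=(\alpha+2)|(I-C)n|^2-\operatorname{tr}(I-C)^2+(d-1)(\mathbb Ex)^2 .$$

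Put $u=\mathbb E|e^\perp|^2\in[0,1]$, $v=\mathbb Ex^2-(\mathbb Ex)^2$ and $b=\mathbb E(xe^\perp)$. Since $\mathbb Ee^\perp=0$, the Cauchy--Schwarz inequality gives $|b|^2\le uv\le v$. The block of $C$ on $n^\perp$ has trace $u$. So
$$|(I-C)n|^2=u^2+|b|^2,\qquad(\mathbb Ex)^2=1-u-v,$$
$$\operatorname{tr}(I-C)^2\ge d-2+(1-u)^2+2|b|^2+\frac{u^2}{d-1}.$$
Substituting, and using $u^2\le u$, we obtain
$$\Theta\le-(d-\alpha-4)u-(d-\alpha-1)v-\frac{u^2}{d-1}\le0 .$$
Equality forces $u=v=0$, that is, all $e_k=n$ between the two vertices. If the arm is not straight, the inequality is strict for its two ends. Summation over all pairs finishes the proof. \qed

\section{Concluding remarks}

The scaffold uses charges of very different sizes. We have not estimated their ratios, the size of the basins of attraction, or the number $n$ in Theorem \ref{knots}(1). It would be interesting to find the least number of bars for which a non-planar stable polygon exists.

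Theorem \ref{knots} makes either the sidelengths or the charges equal, but not both. Whether an equilateral polygon with equal charges can be a stable knot remains open.

For arms with the Coulomb potential, non-straight local minima exist in dimension three and do not exist in dimensions five and higher. We do not know the answer in dimension four. There the mechanism of Lemma \ref{square} fails, since $1/r$ is harmonic in the three transversal directions. We also do not know whether Theorem \ref{high} has an analogue for closed linkages, because the variations in its proof do not keep a polygon closed.

\end{document}
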